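# SHARP MEMORY AND BANDWIDTH THRESHOLDS FOR SPARSE PRINCIPAL COMPONENTS UNDER UNLIMITED INTERACTION

Claude

*Autonomous unpublished manuscript*

In the spiked covariance model with a $k$-sparse leading eigenvector in dimension $p$, order $k\log p$ samples suffice for support recovery. Diagonal thresholding, which stores one number per coordinate, uses order $k^2\log p$. This paper determines the storage needed between these sample sizes when $k=p^{o(1)}$. The lower bounds use no complexity assumption. They allow the samples to sit at the nodes of any tree and to exchange messages for any number of rounds, and they limit only the traffic through each node. Multi-pass streaming is a special case, and the bounds are attained in one pass. We show that (a) order $pk\log p$ bits are necessary and sufficient from the information-theoretic sample size up to $n=k^2/\log k$; and (b) on the scale $n\asymp k^2\log k$ the requirement falls to $pk^{\chi+o(1)}$ for an explicit exponent $\chi$, reaching linear memory at a sharp threshold. The main tool is a general reduction from interactive protocols, for any planted problem on $k$ columns, to experiments in which each column is compressed separately.

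**1. Introduction.** Sparse principal component analysis (PCA) seeks a direction of large variance that involves only $k$ of $p$ observed variables. It is a standard example of the conflict between statistical and computational efficiency. Amini and Wainwright [1] studied this conflict in the spiked covariance model. They showed that the diagonal thresholding method of Johnstone and Lu [11] needs order $k^2\log p$ samples to recover the support, whereas the information-theoretic limit is of order $k\log p$. They also showed that a semidefinite relaxation [7] reaches the smaller order when $k=\mathcal O(\log p)$, provided that it has a rank-one solution. Their results suggest that cheap methods must pay a factor of $k$ in sample size.

Later work has supported a barrier near $k^2$ samples in two ways. There are lower bounds for particular families of algorithms [8, 12, 19], and there are reductions from the planted clique conjecture [3, 4]. An unconditional bound on the running time of arbitrary algorithms is out of reach. Diagonal thresholding, however, is also cheap in *memory*, as are more recent streaming methods [13]. For this resource one can hope for a theorem about all algorithms.

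Memory lower bounds for learning have been studied intensively since the work of Raz [21]. Shamir [22] and Dagan and Shamir [6] treated a single weakly correlated pair of coordinates. For the spiked model, Garg et al. [9] proved that $r$ passes with $M$ bits require $rMn\gtrsim p^{0.99}/k$. The recent paper [14] obtains order $pk/n^{2/m}$ for a sparse non-Gaussian testing problem with moment order $m$. At $m=2$, the order relevant to a covariance spike, this is $pk/n$. These two bounds do not exceed $p$ once $n\ge k$, so they do not separate diagonal thresholding from more expensive methods. For other learning problems, Brown, Bun and Smith [5] proved superlinear bounds that decay in proportion to $1/n$.

In this paper, we find the requirement over the whole range in which it is superlinear in $p$, up to a factor $k^{o(1)}$ and in part up to constants. Let $B^*(n)$ be the least number of bits that must pass through the busiest node of a tree network holding one sample per node. For a fixed spike strength $\beta$, we prove that

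$$(1)\qquad B^*(n)\asymp pk\log p\qquad\text{for }C_0k\log p\le n\le k^2/\log k .$$

The right-hand side is the size of the smallest data set from which recovery is possible. Throughout this range, further samples and further interaction save only a constant factor. The requirement falls on the scale $n\asymp k^2\log k$, and we compute its exponent there. For example, let $k\asymp\log p$, the regime of the semidefinite analysis in [1]. Then recovery with nearly linear memory has a sharp threshold at $n=8k^2\log k/\beta^2$.

The difficulty is to account for what a protocol *forgets*. Its messages together can determine the support, although no single node ever sees enough of them. We attach a candidate posterior to each node and each edge, and show that neighboring candidates agree. An entropy identity on the tree then shows that they are close to the true posteriors. Several ingredients are classical: the conditioning argument behind information-theoretic regularity and correlation rounding [15, 20, 23], Maurey's sampling method [18], Lindeberg's replacement method, and the Bethe entropy formula [24]. To our knowledge, the resulting reduction is new.

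Section 2 states the results. Sections 3, 4 and 5 contain the proofs, with two lemmas deferred to appendices. Section 6 discusses what remains open.

1.1. *Notation.* Logarithms are natural. We write $\mathrm{TV}$, $\mathrm{KL}$ and $I$ for total variation, relative entropy and mutual information. For a measure $\mu$, we write $\mu(f)=\int f\,d\mu$. The symbol $\operatorname{avg}$ denotes a uniform average, and $h(x)=x\log x$. Constants $c,C$ may change from line to line. They are universal in Section 4 and the appendices, and elsewhere may depend on the fixed parameters.

**2. Main results and consequences.** We observe $n$ independent samples

$$x^t=\sqrt\beta\,v^tz^*+g^t,\qquad v^t\sim N(0,1),\quad g^t\sim N(0,I_p),$$

where $z^*$ has $k$ nonzero entries, each equal to $\pm1/\sqrt k$. The *null model* has $x^t=g^t$. We put $\delta^2=\beta/k$. We assume that $\beta>0$ is fixed, that $p\to\infty$, and that

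$$(2)\qquad k=\Omega(\log p),\qquad \log k=o(\log p),\qquad \frac{\log\log p}{\log k}\to\alpha\in[0,1].$$

The relevant rescaled sample size, exponent and critical value are

$$\theta_{\rm mem}(n,k)=\frac{\beta^2n}{4k^2\log k},\qquad \chi(\theta)=2-\big(\sqrt\theta+\sqrt{1-\alpha}\big)^2,\qquad \theta_{\rm lin}=\big(\sqrt2-\sqrt{1-\alpha}\big)^2 .$$

Thus $\chi(\theta)>0$ exactly when $\theta<\theta_{\rm lin}$.

2.1. *Models of computation.* An *$r$-pass algorithm with $M$ bits* reads $x^1,\dots,x^n$ in order $r$ times and keeps $M$ bits between consecutive samples. Each update may be an arbitrary randomized function of the memory and the current sample.

A *tree protocol* places $x^t$ at node $t$ of a rooted tree. Neighbors exchange messages for any finite number of rounds, using arbitrary local computation and private or shared randomness. The root produces the output. Let $W_t$ consist of $x^t$ and the transcripts on all edges at $t$. The protocol has *load* $B$ if, for every $t$, these transcripts jointly take at most $2^B$ values.

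An $r$-pass algorithm is a protocol on a path with load at most $4rM$, because the memory can be relayed back after each pass. A blackboard protocol with $B$ bits in total has load $B$.

We fix any shared randomness by conditioning. By the rectangle property [2], the conditional probability of the transcripts given the data then has the form

$$(3)\qquad \prod_{t=1}^n\psi_t(W_t).$$

Moreover, given the data and transcripts, the law of the output depends only on the variable $W_t$ at the root. These are the only properties of protocols that we use.

2.2. *A one-pass method.* The method screens the coordinates by sample variance, as in [11]. It stores the signs of further samples on the surviving coordinates and searches them for a correlated subset. It then completes the support by correlating with that subset, as in [8, 10].

PROPOSITION 1 (Performance of screening and search). *Under (2), there is a one-pass algorithm that recovers the signed support up to a global sign, with probability tending to one uniformly in $z^*$, in each of the following cases.*

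(a) *The sample size is $n\ge C_0k\log p$, where $C_0=C_0(\beta)\ge1$, and the memory is $\mathcal O(pk\log p)$ bits.*

(b) *We have $\theta_{\rm mem}\to\theta\in(0,\infty)$, and the memory is $pk^{\chi(\theta)+\eta}+\mathcal O(p\log k)$ bits, for any fixed $\eta>0$.*

REMARKS. The same algorithm distinguishes the spiked model from the null model. Its running time is exponential in $k$ in case (a) and quasi-polynomial in case (b).

2.3. *Reduction to separate compression of columns.* The lower bounds follow from a result that involves no Gaussian structure. Let $\mathcal A$ be an alphabet of size $Q\ge3$, and let $k\ge2$. Let $L$ be a probability density on $\mathcal A^k$, relative to the uniform law, with $Q^{-k}\le L\le Q^k$. For columns $Z_1,\dots,Z_k\in\mathcal A^n$, let $\mathcal L(Z)$ be the product of $L$ over the $n$ rows.

The data matrix $X$ has $n$ rows $x^t$ and $kN$ columns $X_u$, divided into blocks $I_1,\dots,I_k$ of size $N$. Under the null law $\mathbb P_0$, it is uniform. Under the planted law $\mathbb P_1$, we draw $y$ uniformly from $I_1\times\dots\times I_k$, and $X$ has density $\mathcal L(X_{y_1},\dots,X_{y_k})$.

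Now consider only $k$ columns $Z_1,\dots,Z_k$. Pass each $Z_i$ through its own independent channel to obtain a finite-valued observation $o_i$. When $Z$ has density $\mathcal L$, let $\lambda_j(\cdot\,;o_{-j})$ be the conditional density of $Z_j$ given the other observations, relative to the uniform law.

Let $\Lambda\ge1$ and $\pi\in(0,1]$. We call the model *$(J,\Lambda,\pi)$-stable* if

$$(4)\qquad \mathbb E\ \operatorname*{avg}_{z\in\mathcal A^n}\big(\lambda_j(z;o_{-j})-\Lambda\big)_+\le\pi$$

holds for every $j$ and all channels with $\sum_iI(Z_i;o_i)\le J$. The informations are computed for uniform inputs, and the expectation in (4) is computed under $\mathcal L$. In words, separately compressed columns do not predict a further column very well.

THEOREM 2 (Reduction). *Suppose that the model is $(J,\Lambda,\pi)$-stable, and put $b=3nk^2\log Q$. There is a universal constant $C$ such that, if*

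$$N\ge\max\{C,(\Lambda b/\pi)^{40}\}\qquad\text{and}\qquad J\ge B/N+k\log Q+1,$$

*then every tree protocol with load $B$ has the following properties.*

(a) *Its output laws under $\mathbb P_0$ and $\mathbb P_1$ are within $C\sqrt{b^3\pi}$ in total variation.*

(b) *If it outputs a set of at most $k$ columns, this set contains some $y_i$ with $\mathbb P_1$-probability at most $C\sqrt{b^3\pi}$.*

REMARKS. The permitted load is about $J/k$ per column. It is not divided by the number of samples, the depth of the tree or the number of rounds. Condition (4) concerns $k$ columns and involves no interaction.

2.4. *Limitations of all protocols.* Let $z^*$ have one entry $1/\sqrt k$, placed uniformly at random, in each of $k$ disjoint blocks of size $\lfloor p/k\rfloor$.

THEOREM 3 (Limitations under bounded load). *Assume (2) and one of the following.*

(a) *For a fixed $C_1$, we have $n\ge k\log p$ and $n\log\frac{en}{k\log p}\le C_1k^2$. The load is $B\le c_1pk\log p$, where $c_1=c_1(\beta,C_1)>0$.*

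(b) *We have $\theta_{\rm mem}\to\theta\in(0,\theta_{\rm lin})$. The load is $B\le pk^{\chi(\theta)-\eta}$ for a fixed $\eta>0$.*

*Then, uniformly over tree protocols, the total variation distance between the null and spiked output laws tends to zero. Any reported set of $k$ coordinates is disjoint from the support with probability tending to one.*

Let $B^*(n)$ be the least load that permits signed support recovery with probability at least $1/2$ for every $z^*$. Let $M_r^*(n)$ be the corresponding memory for $r$ passes. Proposition 1 and Theorem 3 give the following.

COROLLARY 4. *Assume (2).*

(a) *If $n\ge C_0k\log p$ and $n\log\frac{en}{k\log p}=\mathcal O(k^2)$, then $B^*\asymp pk\log p$, and $cpk\log p/r\le M_r^*\le Cpk\log p$ for every $r$. In particular, (1) holds.*

(b) *If $\theta_{\rm mem}\to\theta\in(0,\theta_{\rm lin})$ and $r=k^{o(1)}$, then both $B^*$ and $M_r^*$ equal $pk^{\chi(\theta)+o(1)}$.*

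(c) *If $\theta_{\rm mem}\to\theta>\theta_{\rm lin}$, then one pass with $\mathcal O(p\log k)$ bits suffices.*

REMARKS. Parts (b) and (c) place the threshold for nearly linear memory at

$$n=4\big(\sqrt2-\sqrt{1-\alpha}\big)^2\,k^2\log k/\beta^2 .$$

The factor $k^2$ in the sample size of diagonal thresholding is therefore forced by its memory alone. Its factor $\log p$ is not: the optimal factor is $\log k$.

**3. Proof of Proposition 1.** In case (a), set $j=k$. In case (b), set $j=\lceil\log p/\sqrt{\log k}\rceil$, so that $j=k^{\alpha+o(1)}$, $j\to\infty$ and $j=o(k)$. Put $n_2=\lceil C'\log p/(\delta^4j)\rceil$, with $C'$ large. The last two stages each use $n_2$ fresh samples. Let $z^\pm=\sqrt k\,z^*$.

*Screening.* In case (a), keep every coordinate. In case (b), we have $n_2=o(n)$, and we screen with $n_1=n-2n_2$ samples. Let $a=\sqrt{1-\alpha}-\eta'$ for a small $\eta'>0$, and keep $u$ if

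$$\sum_{t\le n_1}(x_u^t)^2\ge n_1+2(\sqrt\theta+a)\sqrt{n_1\log k}.$$

Given $v$, these sums are independent $\chi^2$ variables. On the support, their noncentrality is $(2\sqrt\theta+o(1))\sqrt{n_1\log k}$ with high probability. By Cramér's moderate deviation theorem [17], the standardized tails at levels $\mathcal O(\sqrt{\log k})$ are asymptotic to Gaussian tails.

A coordinate off the support is thus kept with probability $k^{-(\sqrt\theta+a)^2+o(1)}$. A coordinate on the support is kept with probability $k^{-a^2+o(1)}$ if $\alpha<1$, and with probability $1-o(1)$ if $\alpha=1$. With high probability, at least $j$ support coordinates survive, and at most $pk^{-(\sqrt\theta+a)^2+\eta'}$ coordinates survive in all. We abort if the number of survivors exceeds this bound or is below $j$.

*Search.* Store the sign vectors $s^t$ of $n_2$ samples on the surviving coordinates. This takes $\mathcal O(pk\log p)$ bits in case (a). In case (b) it takes at most $pk^{\chi(\theta)+\eta}$ bits if $\eta'$ is small. Among the vectors $\zeta$ with $j$ entries $\pm1$ on surviving coordinates and zeros elsewhere, choose a maximizer of $\operatorname{avg}_t\langle\zeta,s^t\rangle^2/j$.

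Let $\varphi(x)=\mathbb E\operatorname{sign}(x+N(0,1))$ and $\varrho=\mathbb E\varphi(\delta v^t)^2\ge c\delta^2$. The objective has mean

$$1+\frac\varrho j\Big(\langle\zeta,z^\pm\rangle^2-|\operatorname{supp}\zeta\cap\operatorname{supp}z^*|\Big).$$

Given $v^t$, the signs are independent, and $\langle\zeta,s^t\rangle/\sqrt j$ has conditional mean at most $\sqrt\beta|v^t|$ in absolute value. This variable is therefore sub-Gaussian with a parameter depending only on $\beta$. By Bernstein's inequality and a union bound over $(2p)^j$ vectors, all deviations of the objective are at most

$$C\big(\sqrt{j\log p/n_2}+j\log p/n_2\big)\le\varrho j/8$$

with high probability. Some candidate has mean $1+\varrho(j-1)$. Hence the maximizer satisfies $|\langle\zeta,z^\pm\rangle|\ge j/2$.

*Completion.* For every $u$, compute $D_u=\operatorname{avg}_tx_u^t\sum_{w\ne u}\zeta_wx^t_w/\sqrt j$. Its mean is

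$$\delta^2z_u^\pm\big(\langle\zeta,z^\pm\rangle-\zeta_uz_u^\pm\big)/\sqrt j .$$

This vanishes off the support. On the support it has magnitude at least $\delta^2\sqrt j/4$, with the correct signs up to a common factor. Bernstein's inequality bounds all deviations by $\delta^2\sqrt j/10$. The $k$ largest values of $|D_u|$ therefore give the signed support. For detection, report a spike if the algorithm has not aborted and $\max_u|D_u|>\delta^2\sqrt j/8$.

With high probability, every summand in the first and third stages is $\mathcal O(\log p)$. We may clip the summands at $\pm k^2$ and round them to multiples of $k^{-5}$ without affecting the estimates. Each counter then takes $\mathcal O(\log k)$ bits. $\square$

**4. Proof of Theorem 2.** Put $K=N^{1/40}\ge\Lambda b/\pi$. We may assume that $K$ is large and that $b^3\pi$ is small. Number the nodes so that the root is $1$ and parents precede children. For $t\ge2$, let $E_t$ be the transcript on the edge from $t$ to its parent. We call the variables $W_t$ and $E_t$ *states*. A pair $(W,E)$ is *incident* if $E$ belongs to an edge at the node of $W$. In that case $E$ is a function of $W$.

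4.1. *High-level proof outline.* We construct a law under which the root knows almost nothing, and then show that it is close to $\mathbb P_1$.

(A) We condition on a short broadcast, after which the posteriors of individual columns are insensitive to further short messages.

(B) We introduce an ideal experiment in which each planted column takes part in its own independent run of the protocol. Stability applies to this experiment.

(C) We use the ideal likelihood to define a candidate posterior for $y$ at every actual state.

(D) We glue the candidates along the tree and bound the relative entropy from $\mathbb P_1$.

4.2. *Step A: regularization.* A *broadcast* $\Omega$ is a sequence of symbols. Each symbol is drawn from a kernel that depends on the earlier symbols and on one $W_t$. The broadcast is used only in the analysis.

Fix a value $\omega$, and let $\mathbb Q=\mathbb P_0(\cdot\mid\Omega=\omega)$. By (3), the law $\mathbb Q$ is a product of functions of the individual $W_t$. Consequently,

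$$(5)\qquad W_t\text{ is independent of }(W_1,\dots,W_{t-1})\text{ given }E_t .$$

For a state $V$, let $q_u^V$ be the $\mathbb Q$-posterior of the entire column $X_u$ given $V$. A *$V$-label* of column $u$ is a list $m$ of $T=\lceil K^2\rceil$ independent draws from $q_u^V$. We write $m(\phi)$ for the average of a function $\phi$ over this list. There are at most $e^{K^3}$ possible labels. Define

$$\hat\mu_i^V=\operatorname*{avg}_{u\in I_i}(q_u^V)^{\otimes T},\qquad \mu_i^V=\mathbb E_{\mathbb Q}\,\hat\mu_i^V .$$

A *test* is a function from labels to $[0,1]$.

LEMMA 5. *There is a broadcast whose value $\omega$ has the following properties with $\mathbb P_0$-probability at least $1-C/K$.*

(a) *$\mathbb P_0(\Omega=\omega)\ge\exp(-K^{38})$.*

(b) *For every incident pair $(W,E)$, every $i$, and every randomized function $\Xi$ of $W$ with at most $e^{K^5}$ values,*
$$\operatorname*{avg}_{u\in I_i}\mathbb E_{\mathbb Q}\,\mathrm{TV}\big(\mathrm{Law}_{\mathbb Q}(X_u\mid E,\Xi),\,q_u^E\big)\le K^{-3}.$$

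(c) *For every $V$, every $i$, and every list of at most $e^{K^5}/2$ tests depending only on $\omega$,*
$$\mathbb E_{\mathbb Q}\max_\phi|\hat\mu^V_i(\phi)-\mu^V_i(\phi)|\le K^{-3}.$$

See Appendix A for the proof. We call such values *regular*, and we fix one until the end of Section 4.5.

4.3. *Step B: the ideal experiment.* Take $k$ independent copies of the data and transcripts under $\mathbb Q$. In copy $i$, choose $U_i$ uniformly from $I_i$. Let $Y_i$ be column $U_i$ of that copy, and draw its labels for all states.

Relative entropy from a product law is superadditive over coordinates. By Lemma 5(a), the law of $Y_i$ therefore has relative entropy at most $K^{38}/N=K^{-2}$ from the uniform law. Hence we can generate from $Y_i$ an exactly uniform $Z_i\in\mathcal A^n$ such that $Z_i\ne Y_i$ with probability at most $1/K$.

Call the resulting law $\mathbf Q$, and define the probability law $\mathbf P=\mathcal L(Z)\,\mathbf Q$. Expectations and norms in this subsection refer to $\mathbf Q$.

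An *observation* $o_i$ of copy $i$ is either a pair $(U_i,V^{(i)})$ or a $V$-label. We will only combine observations that come from one $W$ and its incident edges. Superadditivity and Lemma 5(a) give

$$\sum_iI(Z_i;o_i)\le\frac1N\sum_u\mathbb E_{\mathbb Q}\,\mathrm{KL}(q_u^W\,\|\,\mathrm{unif})\le\frac{\log(2^BQ^{kN})+K^{38}}{N}\le J .$$

Thus (4) applies. It also applies to every subset of the observations, since a channel may have constant output.

For $I\subseteq[k]$, put $G_I=\mathbb E[\mathcal L(Z)\mid o_I]$. List $I$ in increasing order, and write $G_I$ as the product of the successive ratios of the functions $G$ for its initial segments. Replace each ratio by its minimum with $\Lambda$, and call the product $G_I^\circ$. We omit the subscript when $I=[k]$. All these functions take values in $[Q^{-2nk^2},Q^{nk}]$.

For $j\in[k]$ and a label $m_j$, define

$$\phi_j(x)=\mathbb E\big[\min\{\Lambda,\lambda_j(Z_j;o_{-j})\}\,\big|\,Y_j=x,\ o_{-j}\big],\qquad F_j=G^\circ_{-j}(o_{-j})\,m_j(\phi_j).$$

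The formula for $F_j$ does not depend on the state from which $m_j$ was drawn. For fixed $o_{-j}$, the factor $m_j(\phi_j)$ lies in $[0,\Lambda]$ and has mean at most one.

LEMMA 6. *We have $0\le G_I^\circ\le G_I$ and $\|G_I-G_I^\circ\|_1\le|I|\pi$. If $o_j$ is either $(U_j,V^{(j)})$ or the $V$-label $m_j$, then $\|G-F_j\|_1\le(k+1)\pi$.*

PROOF. Each successive ratio has mean one in its last argument, and it is a conditional expectation of a predictive density of the form in (4). By Jensen's inequality, each truncation removes mass at most $\pi$. This proves the first claim.

If $o_j=(U_j,V^{(j)})$, then $G=G_{-j}\,\mathbb E[\lambda_j(Z_j;o_{-j})\mid o]$. Replacing $G_{-j}$ by $G_{-j}^\circ$ costs at most $(k-1)\pi$. Truncating $\lambda_j$ costs at most $\pi$ and leaves $G_{-j}^\circ\,q^V_{U_j}(\phi_j)$. The label is independent of $o_{-j}$, so replacing $q^V_{U_j}(\phi_j)$ by $m_j(\phi_j)$ costs at most $\Lambda/\sqrt T\le\pi$. The case $o_j=m_j$ follows by conditioning on $(o_{-j},m_j)$. $\square$

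Write $G_V$ and $G_V^\circ$ for the functions formed from $k$ labels of the same state $V$. Let $D(V)$ be the relative entropy of $\mathbf P$ from $\mathbf Q$ on the variables $(U_i,V^{(i)})_{i\le k}$. Let $d=\operatorname{avg}h(L)$ be the relative entropy of one planted row.

LEMMA 7. *We have $|\mathbb E\,h(G_V^\circ)-D(V)|\le Cbk^2\pi$ for every state $V$. Moreover,*

$$(6)\qquad\sum_{t=1}^nD(W_t)-\sum_{t=2}^nD(E_t)\le nd .$$

PROOF. Replace the pairs $(U_j,V^{(j)})$ by their labels one at a time. The likelihoods before and after a replacement are both close to the same $F_j$. By Lemma 6, the total change is at most $2k(k+1)\pi$ in $L^1$, and truncation adds at most $k\pi$. The first claim follows because $h$ is $(b+1)$-Lipschitz on $[e^{-b},e^b]$.

The relative entropy of $\mathbf P$ from $\mathbf Q$ equals $nd$. Apply the chain rule to the nodes in order, taking all $k$ copies together and including the indices $U_i$. The first term is $D(W_1)$. By (5), the reference kernel at node $t\ge2$ depends only on the indices and the copies of $E_t$. By convexity, its term is at least $D(W_t)-D(E_t)$. $\square$

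4.4. *Step C: candidate posteriors.* We now return to a single run of the protocol. Expectations refer to $\mathbb Q$, with $y$ independent and uniform.

Let $\mu=\mu_1\otimes\dots\otimes\mu_k$ be a product law on labels. Call $F\ge0$ *tame* if, in some ordering of the blocks, $F\le\prod_jr_j$. Here each $r_j=r_j(m_1,\dots,m_j)$ must lie in $[0,\Lambda]$ and have $\mu_j$-mean at most one in its last argument. The functions $G^\circ$ are tame. So is $F_j$, with block $j$ placed last.

LEMMA 8. *To each tame $F$ one can attach at most $2e^{K^4}$ tests per block with the following property. Suppose that $\hat\mu=\otimes_j\hat\mu_j$ satisfies $|\hat\mu_j(\phi)-\mu_j(\phi)|\le1/K$ on these tests. Then each $r_j$ has $\hat\mu_j$-mean at most $1+\Lambda/K$, and $|\hat\mu(F)-\mu(F)|\le\pi$.*

See Appendix B for the proof. Note that $(1+\Lambda/K)^k\le2$.

For an incident pair $(W,E)$, let $H_j$ be the function $F_j$ formed from $E$-labels in the blocks before $j$ and $W$-labels in the blocks after $j$. Put $H_0=G_W^\circ$ and $H_{k+1}=G_E^\circ$. Let $\mu^{(j)}$ be the product of $\mu_i^E$ for $i\le j$ and $\mu_i^W$ for $i>j$. Under $\mu^{(j)}$, both $H_j$ and $H_{j+1}$ are tame and approximate the same likelihood. Lemma 6 gives

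$$(7)\qquad\mu^{(j)}\big(|H_{j+1}-H_j|\big)\le2(k+1)\pi,\qquad0\le j\le k .$$

We apply Lemma 8 to the following tame functions:

- $G_V^\circ$ and $G_V^\circ(\log G_V^\circ)_\pm/b$, for each state $V$;
- $F_j$ and $(G_V^\circ-F_j)_\pm$, formed from $V$-labels;
- $G_{W_t}^\circ(\log L(x^t_y))_\pm/b$, where we note that a $W_t$-label determines the $t$th entry of its column;
- $H_j$, $H_{j+1}$ and $(H_{j+1}-H_j)_+$ under $\mu^{(j)}$, for each incident pair.

Each state and block receives fewer than $e^{K^5}/2$ tests. Call a value of $V$ *typical* if all its tests are accurate to within $1/K$. By Lemma 5(c), a state is atypical with probability at most $k/K^2\le\pi$.

Let $\Gamma_V(y)$ be the mean of $G_V^\circ$ when the labels are drawn from columns $y_1,\dots,y_k$. For typical $V$, Lemmas 6 and 8 give $|\operatorname{avg}_y\Gamma_V-1|\le(k+1)\pi$. Define

$$f_V(y)=\begin{cases}\Gamma_V(y)/\operatorname{avg}_{y'}\Gamma_V(y'),&\text{if $V$ is typical},\\1,&\text{otherwise.}\end{cases}$$

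This is our candidate posterior density. It has average one and takes values in $[e^{-b},e^b]$.

LEMMA 9. *The candidates have the following properties.*

(a) *$\|\mathbb E[f_W\mid E,y]-f_E\|_1\le Ck^2\pi$ for every incident pair.*

(b) *$|\mathbb E\,h(f_V)-D(V)|\le Cbk^2\pi$.*

(c) *$\mathbb E[f_{W_t}\log L(x^t_y)]\ge d-Cbk^2\pi$.*

(d) *$\operatorname{avg}_yf_V(y)\mathbb I[y_j=u]\le4\Lambda/N$ for all $j$ and $u$.*

PROOF. (a) Both functions have mean one. It therefore suffices to bound $\mathbb E[\Phi(f_E-f_W)]$ for an arbitrary $\Phi=\Phi(E,y)\in[0,1]$. Let $\mathcal G$ be the event that $W$ and $E$ are both typical. Up to an error $Ck\pi$, the quantity to be bounded is $\mathbb E[\mathbb I_{\mathcal G}\Phi(\Gamma_E-\Gamma_W)]$.

Let $\Psi_j(F)=\mathbb E[\mathbb I_{\mathcal G}\Phi F]$, where $F$ is evaluated at $E$-labels of $y_1,\dots,y_j$ and $W$-labels of $y_{j+1},\dots,y_k$. We must bound $\Psi_k(H_{k+1})-\Psi_0(H_0)$. Averaging over $y$ turns the label laws into the measures $\hat\mu_i$. Hence (7) and Lemma 8 give

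$$(8)\qquad\Psi_j(H_{j+1})-\Psi_j(H_j)\le Ck\pi .$$

It remains to change the type of label $j$ in $H_j$. Given $W$, on the event $\mathcal G$, assign to each pair $(y_{-j},m_{-j})$ its sampling probability multiplied by $G_{-j}^\circ(m_{-j})$. These weights sum to at most $2$. Draw $\Xi=(y_{-j},m_{-j})$ with probability equal to half its weight. In all remaining cases, including $\mathcal G^c$, set $\Xi=\bot$.

The variable $\Xi$ is a randomized function of $W$ with at most $e^{K^5}$ values, and it determines $\phi_j$. We have

$$\Psi_j(H_j)-\Psi_{j-1}(H_j)=2\,\mathbb E\Big[\mathbb I[\Xi\ne\bot]\operatorname*{avg}_{u\in I_j}\Phi(E,y_{-j},u)\,(q_u^E-q_u^W)(\phi_j)\Big].$$

The conditional mean of $q_u^W$ given $(E,\Xi)$ is $\mathrm{Law}(X_u\mid E,\Xi)$. By Lemma 5(b), the last display is at most $2\Lambda K^{-3}\le\pi$. Summing this bound and (8) over $j$ proves (a).

(b) Fix a typical $V$. By Lemmas 6 and 8, the mean of $|G_V^\circ-F_j|$ over $y$ and the labels is at most $Ck\pi$. Redrawing label $j$ from the same column changes $F_j$ by at most $C\Lambda/\sqrt T$ on average. It therefore changes $G_V^\circ$ by at most $Ck\pi$ on average. Redrawing all labels in turn shows that the mean of $|G_V^\circ-\Gamma_V(y)|$ is at most $Ck^2\pi$.

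By the Lipschitz bound on $h$, the average $\operatorname{avg}_yh(f_V)$ is within $Cbk^2\pi$ of $(\otimes_i\hat\mu_i^V)(h(G_V^\circ))$. Lemma 8 replaces $\hat\mu_i^V$ by $\mu_i^V$ at cost $2b\pi$. Atypical values contribute an error of at most $Cb\pi$. Lemma 7 completes the proof.

(c) By Lemmas 6 and 8, the left-hand side is within $Cbk\pi$ of the $\mathbf P$-mean of $\log L$ at row $t$ of $(Y_1,\dots,Y_k)$. With $Z$ in place of $Y$, this mean is $d$. Applying (4) with constant observations gives $\mathbf P(Z_i\ne Y_i)\le\Lambda/K+\pi\le2\pi$. Since $|\log L|\le b$, the claim follows.

(d) The claim is immediate for atypical $V$. For typical $V$, integrate the factors of $G_V^\circ$ from last to first. Factor $j$ contributes at most $\Lambda/N$, and each other factor contributes at most $1+\Lambda/K$. The normalizing constant is at least $1/2$. $\square$

4.5. *Step D: gluing.* Write $f_t=f_{W_t}$, and for $t\ge2$ put $\bar f_t=\mathbb E[f_t\mid E_t,y]$. Let $\nu_\omega$ be the law of $(y,W_1,\dots,W_n)$ with density

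$$f_1\prod_{t=2}^n\frac{f_t}{\bar f_t}$$

relative to $\mathbb Q$ and uniform $y$. By (5), this is a probability law. It first draws $(y,W_1)$ with density $f_1$, and then draws each $W_t$ given $(y,E_t)$.

Apply Lemma 9(a) at both ends of each edge and use induction down the tree. The $\nu_\omega$-laws of $(y,W_t)$ and $(y,E_t)$ are then within $Cnk^2\pi$, in total variation, of the laws with densities $f_t$ and $\bar f_t$. All the logarithms below are bounded by $b$ in absolute value. Parts (a)–(c) of Lemma 9 and inequality (6) give

$$(9)\qquad\begin{aligned}\mathbb E_{\nu_\omega}\Big[\sum_{t=1}^n\log\frac{f_t}{L(x^t_y)}-\sum_{t=2}^n\log\bar f_t\Big]&\le\sum_{t=1}^n\big(D(W_t)-d\big)-\sum_{t=2}^nD(E_t)+Cbn^2k^2\pi\\&\le Cb^3\pi .\end{aligned}$$

Now draw $\omega$ from its null law conditioned to be regular, and then draw from $\nu_\omega$. Call the joint law $\nu$. Extend $\mathbb P_1$ to include the broadcast, generated by the same kernels. Its density relative to $\mathbb P_0$ and uniform $y$ is $\prod_tL(x^t_y)$. Hence (9) gives

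$$\mathrm{KL}(\nu\,\|\,\mathbb P_1)\le Cb^3\pi+\log\frac1{\mathbb P_0(\Omega\text{ is regular})}\le Cb^3\pi .$$

By Pinsker's inequality, $\mathrm{TV}(\nu,\mathbb P_1)\le C\sqrt{b^3\pi}$.

Since $\operatorname{avg}_yf_1=1$, the $\nu$-law of $W_1$ is within $C/K$ of its null law. This proves part (a). By Lemma 9(d), a set of $k$ columns computed from $W_1$ contains a planted column with $\nu$-probability at most $4\Lambda k/N\le\pi$. This proves part (b). $\square$

**5. Proof of Theorem 3.** In both cases, $n\le k^3$ eventually, and $\Delta^2:=n\delta^4/2=\mathcal O(\log k)$. Coordinates outside the $k$ blocks are pure noise, which the nodes can generate themselves.

5.1. *Quantization.* Divide the real line into $Q=k^{10}$ intervals of equal standard Gaussian measure. Give each node only the intervals containing its entries. The node then redraws each entry from the standard Gaussian law on its interval. This is exact for null entries.

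For an entry with law $N(a,1)$, the likelihood ratio $l$ is monotone and has second moment $e^{a^2}$. Truncating $l$ at $\sqrt Q$ shows that its $L^1$ distance from its interval averages is at most $3e^{a^2}/\sqrt Q$. Take $a=\delta v^t$ and sum over the $nk$ planted entries. The total variation error is at most $Cnk/\sqrt Q\to0$.

Let $L$ be the density of a quantized planted row. Clearly $L\le Q^k$. On each interval, the conditional Gaussian mean of $|x|$ is $\mathcal O(\sqrt{\log Q})$. By Jensen's inequality, the interval averages of $l$ are at least $Q^{-1/2}$ when $|a|\le1$. Restricting to $|v^t|\le1$ gives $L\ge Q^{-k}$. The quantized model is therefore of the form in Section 2.3.

5.2. *Stability of the spiked model.* A planted Gaussian column is $X_i=\delta v+g_i\in\mathbb R^n$. Its law is $\gamma_1=N(0,(1+\delta^2)I_n)$, and the null law is $\gamma=N(0,I_n)$. Put $L_1=d\gamma_1/d\gamma$. For $q>1$ with $q\delta^2\to0$, direct integration gives

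$$(10)\qquad\|L_1\|_{L^q(\gamma)}=\big[(1+\delta^2)^{q-1}(1-(q-1)\delta^2)\big]^{-n/(2q)}=e^{(1+o(1))(q-1)\Delta^2/2}.$$

Let $\mathsf T$ denote conditional expectation from $X_i$ to $v$, or from $v$ to $X_i$. Their squared correlation is $\rho^2=\delta^2/(1+\delta^2)$. Nelson's inequality [16] states that $\|\mathsf Tf\|_m\le\|f\|_{1+\rho^2(m-1)}$ for $m\ge1$. In particular, for $R,R'\ge1$,

$$(11)\qquad0\le f\le R,\quad\mathbb Ef\le R'\quad\Longrightarrow\quad\|\mathsf Tf\|_m\le R^{\delta^2(m-1)}R'.$$

Set

$$\kappa=\frac1{800(2+3\beta)},\qquad A=\frac{\kappa\log p}{\delta^4},\qquad\bar\sigma=n\,\|L_1\|_{L^q(\gamma)}\Big(\frac{s+2}n\Big)^{1-1/q}.$$

LEMMA 10. *For $s\ge0$ and $q>1$, the quantized model is $(ks,p^{1/100},\pi)$-stable for all large $p$, provided that*

$$\pi\ge(2e^2k\bar\sigma/A)^{A/n}+e^{-\sqrt k}+p^{-c}.$$

*Here $c=c(\beta)>0$.*

PROOF. We may assume $2e^2k\bar\sigma<A$. Let $P_i(o\mid X_i)$ be the $i$th channel, with null output law $\bar P_i$. Define

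$$\iota_i=\Big\lceil\log_+\frac{P_i(o_i\mid X_i)}{\bar P_i(o_i)}\Big\rceil,\qquad\sigma_i=\min\{\iota_i,n\}.$$

The channel sees only the quantized column, so $\iota_i$ takes at most $n\log Q+2$ values. Under the null law, $\mathbb E\iota_i\le I(X_i;o_i)+2$. By Jensen's inequality, the left-hand side of (4) can only increase if we replace $o_i$ by $o_i'=(o_i,\iota_i)$ and predict the unquantized column. We prove this stronger bound. From now on, probabilities refer to the planted law.

*The information retained by planted columns.* Hölder's inequality and concavity give $\sum_i\mathbb E\sigma_i\le k\bar\sigma$. Apply (11) with $m=\sqrt k$ to the function $x\mapsto\sum_i\mathbb E[\sigma_i\mid X_i=x]$, which is bounded by $nk$. Since $(nk)^{\beta/\sqrt k}\le2$ eventually, Markov's inequality gives

$$\sum_i\mathbb E[\sigma_i\mid v]\le2ek\bar\sigma$$

except with probability $e^{-\sqrt k}$. Given $v$, the $\sigma_i$ are independent and lie in $[0,n]$. Chernoff's bound yields

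$$(12)\qquad\mathbb P\Big[\sum_i\sigma_i>A\Big]\le(2e^2k\bar\sigma/A)^{A/n}+e^{-\sqrt k}.$$

*The posterior of $v$.* Put $\tau=\kappa\log p$ and $\ell_i(v)=\mathbb P(o_i'\mid v)/\mathbb P(o_i')$. For a fixed value $o_i'=(o,\iota)$, let $f(x)$ be its conditional probability given $X_i=x$, divided by $\bar P_i(o)$. Then $0\le f\le e^\iota$ and $\ell_i=\mathsf Tf/\gamma_1(f)$.

Since $\mathbb P(o_i')=\bar P_i(o)\gamma_1(f)$, the event $\gamma_1(f)<e^{-\tau}$ has probability at most $(n\log Q+2)e^{-\tau}$. Outside this event, (11) gives

$$\mathbb E[\ell_i(v)\mid o_i']=\|\ell_i\|_2^2\le e^{2\delta^2(\iota_i+\tau)}.$$

Data processing for the $\chi^2$ divergence also gives $\mathbb E\ell_i(v)\le(1-\rho^2)^{-n}\le e^{\delta^2n}$. Apply Markov's inequality to both bounds. Except with probability $p^{-\kappa+o(1)}$,

$$\log\ell_i(v)\le2\delta^2\sigma_i+2\tau\qquad\text{for all }i .$$

The posterior density of $v$ given $o'_{-j}$, relative to its prior, is $\prod_{i\ne j}\ell_i(v)$ divided by $\mathbb P(o'_{-j})/\prod_{i\ne j}\mathbb P(o'_i)$. This denominator is below $e^{-\tau}$ with probability at most $e^{-\tau}$. The posterior density at the true $v$ is therefore at most

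$$R=\exp\{2\delta^2A+3k\tau\},$$

except with probability $\pi'$, where $\pi'$ is the right-hand side of (12) plus $p^{-\kappa+o(1)}$.

*The predictive density.* Remove from the posterior the region where its density exceeds $R$. The expected mass removed is at most $\pi'$. The remainder induces a sub-probability density $w$ for $X_j$ relative to $\gamma_1$. By (11),

$$\|w\|_{L^2(\gamma_1)}\le R^{\delta^2}=p^{(2+3\beta)\kappa}=p^{1/800}.$$

By (10) with $q=3$, we have $\|L_1\|_{L^2(\gamma_1)}=p^{o(1)}$. With $\Lambda=p^{1/100}$, the Cauchy–Schwarz and Markov inequalities give

$$\int(wL_1-\Lambda)_+\,d\gamma\le\|w\|_2\,\gamma_1(wL_1>\Lambda)^{1/2}\le\|w\|_2^{3/2}\big(\|L_1\|_2/\Lambda\big)^{1/2}\le p^{-1/400}.$$

Adding $\pi'$ proves (4). $\square$

5.3. *Choice of parameters.* Take $s=2B/p+\log Q+1$ and $N=\lfloor p/k\rfloor$. Then $J=ks$ satisfies the requirement of Theorem 2. We claim that $(2e^2k\bar\sigma/A)^{A/n}\le p^{-c}$ in both cases.

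In case (a), put $w_0=n/(k\log p)\ge1$ and $q=2+\log w_0$. Then $(q-1)\Delta^2\le C_1\beta^2/2$, and eventually $s+2\le3c_1k\log p$. For $3c_1\le1$, formula (10) gives

$$\bar\sigma\le e^{C_1\beta^2/2}\,w_0^{1/q}\sqrt{3c_1}\,k\log p\le e^{1+C_1\beta^2/2}\sqrt{3c_1}\,k\log p .$$

Choose $c_1$ so small that $2e^2k\bar\sigma/A\le1/e$. Since $\Delta$ is bounded, $A/n=\kappa\log p/(2\Delta^2)\ge c\log p$, and the claim follows.

In case (b), we may decrease $\eta$ so that $u=\chi(\theta)-\eta>0$. Then $s+2\le k^{u+o(1)}$, $n=k^{2+o(1)}$ and $\Delta^2=(2\theta+o(1))\log k$. Choose $q=\sqrt{(2-u)/\theta}>1$. By (10),

$$\frac{\log\bar\sigma}{\log k}\le2+(q-1)\theta-(2-u)(1-1/q)+o(1)=2-\big(\sqrt{2-u}-\sqrt\theta\big)^2+o(1).$$

The limit on the right is strictly below $1+\alpha$, because $u<\chi(\theta)$. Since $A=k^{2+\alpha+o(1)}$, we obtain $2e^2k\bar\sigma/A\le k^{-c}$. As $A/n\asymp\log p/\log k$, the claim follows again.

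By Lemma 10 and (2), the model is eventually $(ks,p^{1/100},k^{-20})$-stable. We also have $b\le k^6$ and $(\Lambda b/\pi)^{40}=p^{2/5+o(1)}\le N$. Theorem 2 applies with error $C\sqrt{b^3\pi}\le C/k$. Together with Section 5.1, this completes the proof. $\square$

**6. Discussion.** We have shown that the gap between $k\log p$ and $k^2$ samples in sparse PCA is unconditional when the cost of a method is its memory or its traffic per node. Below $k^2/\log k$ samples, some node must handle as many bits, up to a constant, as there are in the smallest adequate data set. On the scale $k^2\log k$, the sample variances allow coordinates to be discarded, and the exact exponent of the load is attained by doing so.

Three limitations remain. First, Theorem 2 needs the dimension to exceed a fixed power of $nk$, so the results do not reach sparsity near $\sqrt p$. Second, we have not determined the optimal sublinear load above $\theta_{\rm lin}$. Third, for streaming algorithms the lower bound controls the product $rM$. It does not say whether a very large number of passes can replace memory, and it gives no lower bound on running time.

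Theorem 2 applies to any bounded row law on $k$ planted columns. It would be interesting to compute the corresponding stability thresholds for sparse mixtures and sparse canonical correlation analysis.

## APPENDIX A: PROOF OF LEMMA 5

All probabilities refer to $\mathbb P_0$. The *size* of a broadcast is the logarithm of its number of possible values.

We use the following observation. Let $(R_a,R_a')$ be finitely many pairs of random variables, where the entropies of the $R_a$ sum to at most $H$. Any broadcast has an extension $\Omega$, of additional size at most $s_0H/\varepsilon^2$, such that

$$I(R_a;\Omega'\mid R_a',\Omega)\le\varepsilon^2$$

for every $a$ and every continuation $\Omega'$ of size at most $s_0$. Indeed, append a violating continuation as long as one exists. Each step increases $\sum_aI(R_a;\Omega\mid R_a')$ by more than $\varepsilon^2$, and this sum is at most $H$.

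There are at most $2nk\le K$ pairs $(V,i)$. First apply the observation to $R_a=X_U$ and $R_a'=(U,V)$, with $U$ independent and uniform in $I_i$. Take $s_0=K^{20}$, $H=K^2$ and $\varepsilon=K^{-7}$. This gives a broadcast $\Omega_1$ of size at most $K^{36}$.

Next, let $\tilde\mu_i^V$ be the analogue of $\hat\mu_i^V$ formed from posteriors given $(V,\Omega_1)$. Let $m_i^V$ be a draw from it, independent of everything else given $(V,\Omega_1)$. Apply the observation to these labels, with $R_a'$ constant, $s_0=K^5$, $H=K^4$ and $\varepsilon=K^{-5}$. This gives a continuation $\Omega_2$ of size at most $K^{19}$. Put $\Omega=(\Omega_1,\Omega_2)$.

The size of $\Omega$ is at most $K^{37}$, so property (a) fails with probability at most $1/K$.

For (b), fix $(W,E,i)$ and choose a worst kernel $\Xi$ for each value of $\Omega$. The pair $(\Omega_2,\Xi)$ is a continuation of $\Omega_1$ of size at most $K^{20}$. Therefore $I(X_U;\Xi\mid U,E,\Omega)\le K^{-14}$. By Pinsker's inequality, the left-hand side of (b), averaged over $\omega$, is at most $K^{-7}$. Markov's inequality and a union bound over at most $K$ triples prove (b), except with probability $K^{-3}$.

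For (c), the first application also gives $I(X_U;\Omega_2\mid U,V,\Omega_1)\le K^{-14}$. Hence

$$\mathbb E\,\mathrm{TV}(\hat\mu_i^V,\tilde\mu_i^V)\le TK^{-7}\le2K^{-5}.$$

For each value of $\Omega$, choose a worst list and close it under $\phi\mapsto1-\phi$. Let $\Xi$ index a test that maximizes $\hat\mu_i^V(\phi)-\mu_i^V(\phi)$. This index is a continuation of size at most $K^5$. The expected maximum is at most

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(m_i^V\mid\Omega,\Xi),\mathrm{Law}(m_i^V\mid\Omega)\big)+2\,\mathbb E\,\mathrm{TV}(\hat\mu_i^V,\tilde\mu_i^V)\le5K^{-5}.$$

Markov's inequality and a union bound prove (c), except with probability $5/K$. $\square$

## APPENDIX B: PROOF OF LEMMA 8

Let $F^{[j]}(m_1,\dots,m_j)$ be the $\mu$-integral of $F$ over the later labels. Then $F^{[j]}\le\prod_{l\le j}r_l$. For each prefix $m_{<j}$, attach to block $j$ the two tests

$$\frac{r_j(m_{<j},\cdot)}\Lambda\qquad\text{and}\qquad\frac{F^{[j]}(m_{<j},\cdot)}{\Lambda\prod_{l<j}r_l},$$

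with $0/0=0$. There are at most $e^{kK^3}\le e^{K^4}$ prefixes. The first test gives the claim about $r_j$. The second gives

$$\big|\hat\mu_{\le j}(F^{[j]})-\hat\mu_{<j}(F^{[j-1]})\big|\le\frac\Lambda K\,\hat\mu_{<j}\Big(\prod_{l<j}r_l\Big)\le\frac{2\Lambda}K .$$

Summing over $j$ yields $|\hat\mu(F)-\mu(F)|\le2k\Lambda/K\le\pi$. $\square$
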